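# A Short Proof of the (1 − 1/e)-Approximation for Monotone Submodular Welfare and Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vondrák (2008) proved that welfare maximization with nonnegative monotone submodular utilities has a randomized polynomial-time $(1-1/e)$-approximation in the value oracle model. He proved the same for maximizing one such function over an arbitrary matroid. We give a short proof of both results, with no error term in the factor, using a different algorithm.

The algorithm keeps one base and runs for a fixed number of steps. In each step it makes the single exchange that leaves the most value, on average, after as many random deletions as there are steps still to come. The analysis is one averaging argument and a geometric series. It needs no multilinear extension, rounding, continuous time or convergence argument for local search.

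**Categories and Subject Descriptors:** F.2 [Theory of computing]: Analysis of algorithms

**General Terms:** Algorithms, Theory

**Keywords:** Submodular maximization, welfare, matroids, base exchange

## 1. INTRODUCTION

For a function $f:2^X\to\mathbb R_+$, write $f_S(x)=f(S+x)-f(S)$ for the *marginal value* of $x$, where $S+x=S\cup\{x\}$ and $S-x=S\setminus\{x\}$. The function is *monotone* if all marginal values are nonnegative. It is *submodular* if $f_S(x)\ge f_{S'}(x)$ whenever $S\subseteq S'$ and $x\notin S'$. Under a cardinality constraint, the greedy algorithm maximizes such a function to within $1-1/e$, and the proof takes a few lines [15]. Our aim is a proof of the same kind for two more general problems.

### 1.1 Combinatorial auctions

**The Submodular Welfare Problem.** *There are $m$ items and $n$ players. Player $i$ has a monotone submodular utility $w_i:2^{[m]}\to\mathbb R_+$, available through a value oracle that maps $S$ to $w_i(S)$. Split the items into sets $S_1,\dots,S_n$ so that $\sum_i w_i(S_i)$ is as large as possible.*

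Lehmann, Lehmann and Nisan [12] obtained the factor $1/2$ greedily. Vondrák [18] reached $1-1/e$ with the continuous greedy algorithm. His Theorem 5.1 states the factor $1-1/e-o(1)$ in expectation, and he also explains how to remove the $o(1)$ term. Any larger constant is NP-hard to achieve [11] and needs exponentially many value queries [13].

### 1.2 Submodular maximization subject to a matroid constraint

**The matroid problem.** *The input is a value oracle for a monotone submodular $f:2^X\to\mathbb R_+$ and a membership oracle for a matroid $\mathcal M=(X,\mathcal I)$. Find an independent set whose value is close to $OPT=\max_{S\in\mathcal I}f(S)$.*

This problem includes Submodular Welfare. Greedy gives $1/2$ [6], and polynomially many queries cannot give a constant above $1-1/e$ [14]. Three approaches to the optimal factor are relevant here.

- **Continuous greedy** [18, 4] approximately maximizes the multilinear extension $F$ of $f$ over the matroid polytope. The proof bounds a discretization error and, for general matroids, invokes a rounding theorem.

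- **Non-oblivious local search** is due to Filmus and Ward [5], and was simplified and derandomized by Buchbinder and Feldman [3]. One designs the coefficients of an auxiliary objective, analyzes its approximate local optima, and bounds the time needed to reach one. The deterministic version gives $1-1/e-\varepsilon$ in time exponential in $1/\varepsilon$.

- **The Poisson process** of Ganz Rozenman, Kulik, Schwartz and Singh [8] is the simplest earlier approach that we know, and the closest to ours. It keeps a base $B$ and makes random exchanges, guided by $\nabla F(t\mathbf 1_B)$, at the arrival times $t$ of a non-homogeneous Poisson process. A differential inequality for $\mathbf E[F(t\mathbf 1_{B(t)})]$ gives $(1-\varepsilon)(1-1/e)$ in expectation. Fu et al. [7] study a variant that evicts a random element and inserts its best replacement.

### 1.3 Our results

We prove that both problems have a randomized polynomial-time algorithm whose output has value at least $(1-1/e)OPT$, in expectation and also with high probability (Theorems 4.3 and 5.1). These are the main guarantees of [18], obtained by another algorithm. We do not revisit the further results of [18] on equal players and assignment problems.

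Let $\Phi_s(B)$ be the expected value of what is left of a base $B$ after $s$ random deletions, *drawn with repetition*. An exchange argument has to pay for the element that it removes. Here, removing a random element just turns $\Phi_s$ into $\Phi_{s+1}$, by definition. So if $s$ is counted down by one in each step, the removal costs nothing and only the gain from the new element remains. At the end, $\Phi_0$ is $f$ itself.

This observation replaces the rounding stage of the first approach and the coefficients and convergence analysis of the second. It also replaces the Poisson clock, the gradients and the differential inequality of the third. Apart from elementary inequalities and basic facts about matroids, we use only Hall's theorem and Hoeffding's inequality. For Submodular Welfare, Hall's theorem is not needed. We do not try to optimize the running time; see [8, 17] for fast algorithms.

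**Remark.** Our algorithm is a discrete relative of the Poisson process. If $s$ is replaced by a Poisson variable of mean $|B|\ln(1/t)$, then $\Phi_s(B)$ averages to $F(t\mathbf 1_B)$. The idea of exchanging elements of one base while thinning it less and less comes from [8]. Our identity (4) is the discrete counterpart of a cancellation of derivatives in that process, stated in [7, Lemma 8]. What we add is the potential $\Phi_s$ and the finite argument that it allows.

Other ingredients also have precedents. Averages of $f$ over subsets of a base are used in [5, 3], and greedy choices against a later random selection in [16]. An objective that depends on the number of remaining steps appears in [9]. Comparing a gain with the deficit *after* the step appears in [1]. We remove the error term by guessing one element, as in [5].

Section 3 gives the intuition, Section 4 contains the proof, and Section 5 specializes it to welfare.

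## 2. PRELIMINARIES

**Marginal values.** Let $f:2^X\to\mathbb R_+$ be monotone and submodular. Then

$$f_S(x)\ge f_{S'}(x)\qquad\text{for all }S\subseteq S'\text{ and all }x\in X,\tag{1}$$

since the right side is zero when $x\in S'$. Adding the elements of a set $O$ to a set $R$ one at a time, we get

$$\sum_{o\in O}f_R(o)\ \ge\ f(R\cup O)-f(R)\ \ge\ f(O)-f(R).\tag{2}$$

**Bases and exchanges.** Until Section 5, $n=|X|$ and $r$ is the rank of $\mathcal M$. By monotonicity, some base has value $OPT$. A *neighbor* of a base $B$ is a base that has at most one element outside $B$. In particular, $B$ is its own neighbor. For $r\ge1$ there are at most $rn$ neighbors, and they can be listed with the membership oracle. We include the standard proof of the following fact.

**Lemma 2.1** (Brualdi [2]). *Any two bases can be numbered as $B=\{b_1,\dots,b_r\}$ and $O=\{o_1,\dots,o_r\}$ so that every $B-b_i+o_i$ is a base.*

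*Proof.* For $o\in O$, let $\Gamma(o)$ be the set of $b\in B$ such that $B-b+o$ is a base. If $o\in B$, then $\Gamma(o)=\{o\}$. Otherwise $\Gamma(o)+o$ is the unique circuit in $B+o$. In both cases $\Gamma(o)$ spans $o$. Every $A\subseteq O$ is therefore an independent set spanned by $\bigcup_{o\in A}\Gamma(o)$, so this union has at least $|A|$ elements. Hall's theorem gives distinct representatives of the sets $\Gamma(o)$. $\square$

**Random deletions.** Given a base $B$ and an integer $s\ge0$, draw $s$ elements of $B$ independently and uniformly, with repetition. Let $R$ be the set of elements of $B$ that are never drawn, and define

$$\Phi_s(B)=\mathbf E[f(R)].$$

Thus $\Phi_0=f$. Since $R\in\mathcal I$, we always have $0\le f(R)\le OPT$. By Hoeffding's inequality [10], the average of $N$ independent samples of $f(R)$ differs from $\Phi_s(B)$ by more than $\eta\cdot OPT$ with probability at most $2e^{-2N\eta^2}$.

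## 3. THE COUNTDOWN PROCESS

This section is motivation only, and no proof depends on it.

Picture a base as $r$ occupied positions. In each step a random position is emptied and we refill it. Call an element *permanent* if its position is never drawn again. The value of the base may go up or down, but the set of permanent elements only grows, and in the end it is the whole output. We do not know which elements are permanent. We do know that with $s$ draws to come, their expected value is $\Phi_s(B)$. So we can be greedy with respect to this quantity.

By Lemma 2.1, one way to refill a random position is with a uniformly random element of an optimal base. By (2), such an element is worth a $1/r$ fraction of the gap to $OPT$, on average. It becomes permanent with probability $(1-1/r)^s$, and these probabilities sum to $r$ over all $s\ge 0$. In effect there are $r$ steps that each close a $1/r$ fraction of the gap, as under a cardinality constraint.

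The algorithm below takes the best position in place of a random one. Randomness is then needed only to estimate $\Phi_s$.

## 4. SUBMODULAR MAXIMIZATION SUBJECT TO A MATROID CONSTRAINT

In the two lemmas of this section, $r\ge2$ and $q=1-1/r$.

**Lemma 4.1.** *Let $B$ be a base, let $s\ge0$, and let $B^*$ maximize $\Phi_s$ among the neighbors of $B$. Then*

$$OPT-\Phi_s(B^*)\ \le\ \frac{OPT-\Phi_{s+1}(B)}{1+q^s/r}.$$

*Proof.* Number $B$ and an optimal base $O$ as in Lemma 2.1. Draw $s$ indices from $[r]$ independently and uniformly. Let $D$ be the set of indices drawn, and let $R=\{b_j:j\notin D\}$.

Apply the same draws to the neighbor $B-b_i+o_i$, with $o_i$ in position $i$. What remains is $R-b_i$, together with $o_i$ if $i\notin D$. As $\Pr[i\notin D]=q^s$,

$$\Phi_s(B-b_i+o_i)=\mathbf E[f(R-b_i)]+q^s\,\mathbf E[f_{R-b_i}(o_i)\mid i\notin D].\tag{3}$$

Averaging the first term over $i$ amounts to one more draw:

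$$\frac1r\sum_{i=1}^r\mathbf E[f(R-b_i)]=\Phi_{s+1}(B).\tag{4}$$

For the second term, replace each draw equal to $i$ by a fresh uniform index from $[r]-i$. The resulting draws are independent and uniform on $[r]-i$, which is the distribution conditioned on $i\notin D$. The set $R'\subseteq B$ that they leave satisfies $R'-b_i\subseteq R$. Hence, by (1),

$$\mathbf E[f_{R-b_i}(o_i)\mid i\notin D]=\mathbf E[f_{R'-b_i}(o_i)]\ \ge\ \mathbf E[f_R(o_i)].\tag{5}$$

Now average (3) over $i$, and use (4), (5) and then (2):

$$\Phi_s(B^*)-\Phi_{s+1}(B)\ \ge\ \frac{q^s}{r}\,\mathbf E\Big[\sum_{i=1}^r f_R(o_i)\Big]\ \ge\ \frac{q^s}{r}\big(OPT-\Phi_s(B)\big).$$

Since $B$ is its own neighbor, $\Phi_s(B)\le\Phi_s(B^*)$. Substitute this on the right and rearrange. $\square$

**The Countdown Algorithm.** Given: $\mathcal M$, $f$ and $\varepsilon,\delta\in(0,1)$.

1. Set $T=\lceil r\ln(2/\varepsilon)\rceil$, $\eta=\varepsilon/(4T)$ and $N=\lceil\eta^{-2}\ln(2rnT/\delta)\rceil$. Let $B$ be any base.
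2. For $s=T-1,\dots,1,0$: estimate $\Phi_s$ at each neighbor of $B$ from $N$ fresh samples, and replace $B$ by a neighbor with the largest estimate.
3. Return $B$.

The running time is polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$.

**Lemma 4.2.** *With probability at least $1-\delta$, the returned base satisfies*

$$OPT-f(B)\ \le\ \big((1+1/r)^{-r}+\varepsilon\big)\,OPT.$$

*Proof.* There are at most $rnT$ estimates. Conditioned on the past, each errs by more than $\eta\cdot OPT$ with probability at most $\delta/(rnT)$. So with probability at least $1-\delta$ none does, and we assume this.

Let $d_s=OPT-\Phi_s(B)$ for the base $B$ chosen in step $s$. Define $d_T\le OPT$ in the same way from the initial base. Each chosen neighbor is within $2\eta\cdot OPT$ of the best one, so Lemma 4.1 gives $d_s\le d_{s+1}/(1+q^s/r)+2\eta\cdot OPT$. Therefore

$$OPT-f(B)=d_0\ \le\ \Big(\prod_{s<T}(1+q^s/r)^{-1}+\frac\varepsilon2\Big)OPT.$$

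To bound the product, we use twice the inequality $a^x\le 1-x+xa$, valid for $a>0$ and $0\le x\le1$. First, it gives $1+q^s/r\ge(1+1/r)^{q^s}$. Put $c=(1+1/r)^{-r}$. Since $\sum_{s<T}q^s=r(1-q^T)$ and $q^T\le e^{-T/r}\le\varepsilon/2$, we get

$$\prod_{s<T}(1+q^s/r)^{-1}\ \le\ c^{\,1-q^T}\ \le\ c+q^T\ \le\ c+\frac\varepsilon2.\qquad\square$$

With $\varepsilon=\delta=1/r$, this is already a $(1-1/e-O(1/r))$-approximation in expectation. Guessing one element removes the error term.

**Theorem 4.3.** *Given a value oracle for a monotone submodular $f:2^X\to\mathbb R_+$ and a membership oracle for a matroid on $X$, a randomized polynomial-time algorithm finds an independent set $S$ such that $\mathbf E[f(S)]\ge(1-1/e)OPT$. Moreover, $f(S)\ge(1-1/e)OPT$ with probability at least $1-2^{-|X|}$.*

*Proof.* If $r\le2$, try all bases. Otherwise let $\varepsilon=1/(22r)$ and $\delta=2^{-n}\varepsilon$. For each $a$ with $\{a\}\in\mathcal I$, run the Countdown Algorithm on the contraction $\mathcal M/a$ with the objective $A\mapsto f(A+a)-f(\{a\})$, and add $a$ to the result. Here $\mathcal M/a$ is the matroid of rank $r-1$ whose independent sets are the $A\subseteq X-a$ with $A+a\in\mathcal I$. The objective is again nonnegative, monotone and submodular. Let $S$ be the best set found.

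By (2) with $R=\emptyset$, an optimal base contains an element $a$ with $f(\{a\})\ge OPT/r$. For this $a$, the contracted instance has optimum $OPT-f(\{a\})\le(1-1/r)OPT$. Lemma 4.2 in rank $r-1$ shows that, with probability at least $1-\delta$,

$$OPT-f(S)\ \le\ \big((1-1/r)^{r-1}+\varepsilon\big)(1-1/r)\,OPT\ \le\ \big((1-1/r)^r+\varepsilon\big)OPT.$$

We have $(1-1/r)^r\le e^{-1-1/(2r)}\le\frac1e\big(1-\frac1{4r}\big)\le\frac1e-2\varepsilon$. So $f(S)\ge(1-1/e+\varepsilon)OPT$ with probability at least $1-\delta$. Both claims follow, because $f\ge0$ and $\delta\le\min\{\varepsilon,2^{-n}\}$. $\square$

## 5. SUBMODULAR WELFARE

Now $n$ is again the number of players. We use the usual reduction [12, 18]. Let $X=[n]\times[m]$, where the pair $(i,j)$ means that player $i$ receives item $j$. Call $S\subseteq X$ independent if it uses each item at most once, and let

$$f(S)=\sum_{i=1}^n w_i(\{j:(i,j)\in S\}).$$

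This function is nonnegative, monotone and submodular, and one evaluation takes $n$ value queries. The independent sets form a partition matroid of rank $m$ whose bases are the allocations of all items. Lemma 2.1 is immediate here: match the pairs that involve the same item. The algorithm takes the following form.

**The Countdown Algorithm for Submodular Welfare.**

1. Allocate the items arbitrarily.
2. For $s=T-1,\dots,1,0$: change the owner of at most one item, so as to maximize the estimated expected welfare that would remain if $s$ random items, drawn with repetition, were discarded.
3. Return the allocation.

The guessing step amounts to fixing one item with one owner, in each of the $mn$ possible ways, and running the algorithm on the other items. Theorem 4.3 now gives the main result.

**Theorem 5.1.** *For $n$ players with nonnegative monotone submodular utilities on $m$ items, given by value oracles, a randomized algorithm finds in time polynomial in $m$ and $n$ an allocation of expected welfare at least $(1-1/e)OPT$. The welfare is also at least $(1-1/e)OPT$ with probability at least $1-2^{-mn}$.*

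### 5.1 Why the deletions cannot be dropped

Using $f$ in place of every $\Phi_s$ gives ordinary local search, which is known to guarantee only $1/2$ [6].

**Example.** Take two items $x,y$ and two players, each of whom values a set by its best item. Let $0<\gamma<1/2$. Player 1 values $x$ at $1+\gamma$ and $y$ at $1$. Player 2 values $x$ at $1$ and $y$ at $\gamma$. Giving $x$ to player 1 and $y$ to player 2 has welfare $1+2\gamma$. Moving either item lowers the welfare, although $OPT=2$.

With exact values of $\Phi_s$, the last two steps of the countdown escape from this allocation. Step $s=1$ moves $y$ to player 1, which raises $\Phi_1$ from $(1+2\gamma)/2$ to $(2+\gamma)/2$. Step $s=0$ then moves $x$ to player 2 and reaches the optimum.
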